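# Minimax robust estimation and variable selection for high dimensional longitudinal data with unknown correlation and cellwise outliers

Claude

*Autonomous unpublished manuscript*

**Summary.** This paper determines how much of the efficiency gained from within-subject correlation can be kept when the responses and covariates at some visits are corrupted. We estimate the regression coefficients by the centre of symmetry of a Tukey biweight objective. Its error is bounded in finite samples for an arbitrary error array, any cluster size and exponentially many covariates. Neither the correlation nor the amount of contamination has to be known.

Suppose that $n$ subjects have $m\le n/2$ visits each, that an adversary corrupts a fraction $\epsilon$ of the visits, and that $r$ eigenvalues of the error covariance are at most $\sigma^2$. With $s$ active covariates among $p$, and over a wide range of these parameters, the minimax error has the exact order
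$$\sigma\left\{\frac{\epsilon m}{r}\log\frac{em}{r}+\sqrt{\frac{s\log p}{nr}}\right\}.$$
For a general spectrum, up to logarithmic factors, contamination makes the $\epsilon m$ smallest eigenvalues useless and the others remain usable. When $m$ is much larger than $n$, only about $n$ large eigenvalues can be filtered out. Selection consistency is also established. Robust estimating equations that transform each residual separately can be less efficient by an unbounded factor.

## 1 Introduction

Longitudinal studies record a response and many covariates at several visits of each subject. The errors within a subject are often strongly correlated, and using this correlation can greatly reduce the estimation error. However, some visits are usually recorded wrongly. If these are scattered over the sample, most subjects have at least one, and a method that combines the visits of a subject spreads the damage. It is therefore important to know whether efficiency and robustness can be had together.

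The generalized estimating equations (GEE) of Liang and Zeger (1986) were adapted to variable selection by Wang, Zhou and Qu (2012) and Li et al. (2013). Robust versions were developed by He, Fung and Zhu (2005), Fan, Qin and Zhu (2012) and Lv, Yang and Guo (2015). Fu, Li and Wang (2020) combined Tukey's biweight score with an unstructured working correlation and obtained an oracle property when $p^3/n\to0$. They left open the cases of diverging cluster size, clusters longer than the number of subjects, and exponentially large $p$. Wang et al. (2026) gave nonasymptotic bounds for a penalized robust mixed model. None of these papers identifies the smallest error that is possible under contamination.

For independent errors of scale $\sigma$ and a sample of size $N$, Gao (2020) obtained the rate $\sigma\{\epsilon+\sqrt{s\log(ep/s)/N}\}$ under Huber contamination. Outliers that do not depend on the covariates were treated by d'Orsi et al. (2021). These bounds take no advantage of correlation. Contamination of individual cells was formalized by Alqallaf et al. (2009). Estimators that resist it were proposed by Agostinelli and Yohai (2016) for mixed models and by Centofanti, Hubert and Rousseeuw (2026) for multivariate regression.

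The closest minimax analysis is that of Liu et al. (2021), who studied Gaussian means through the Hamming transport distance and showed that exact linear structure helps. Panel methods remove error factors in the absence of outliers (Bai, 2009; Armstrong, Weidner and Zeleneev, 2022). Robust principal components remove outliers under incoherence conditions (Candès et al., 2011). We know of no earlier minimax rate for the regression coefficients when the covariance is unknown and arbitrarily ill-conditioned and the visits are corrupted adversarially.

In this article, we obtain such rates. The estimator does not estimate the correlation matrix and does not try to identify the outliers. Its guarantee needs no independence, moment or incoherence condition on the errors. We prove lower bounds which show that the guarantee is sharp, including its logarithmic factor. The estimator is defined by an exhaustive search, so the results describe what is statistically possible and do not provide a fast algorithm.

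Section 2 constructs the estimator. Section 3 states its properties and the minimax rates. Section 4 gives examples and a comparison with robust GEE, and Section 5 concludes. All proofs are in the Appendix.

## 2 Robust estimation by reflection

Suppose that
$$y_{ij}=x_{ij}^{\rm T}\beta+e_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m,\tag{1}$$
where $\beta\in\mathbb R^p$ has support $S$ and $|S|\le s$. Put $N=nm$. Write $Y$ and $E$ for the $n\times m$ matrices of responses and errors, and $Xb$ for the matrix with entries $x_{ij}^{\rm T}b$.

We observe $(\tilde X,\tilde Y)$, which agrees with $(X,Y)$ except at $k=\epsilon N$ or fewer visits. An adversary who knows the data and the parameters chooses these visits. It replaces the response and all the covariates there by arbitrary values, and it may randomize.

Let
$$d=s\log(pN),\qquad d_j=s\log N+j\log p\quad(0\le j\le s).$$
The letters $c$ and $C$, with or without subscripts, denote positive constants that depend only on $K$ in condition C1 below.

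### 2.1 Methodology

Tukey's biweight loss is $\varrho(z)=1-(1-z^2)^3$ for $|z|\le1$, and $\varrho(z)=1$ otherwise. Strong correlation means that $E$ is close to a matrix of lower rank. For a rank $q$ and a tuning constant $h>0$, we measure a residual matrix $R$ by
$$Q_{q,h}(R)=\inf_{\operatorname{rank}M\le q}\ \sum_{i,j}\varrho\left(\frac{R_{ij}-M_{ij}}{h}\right).\tag{2}$$
Robust low-rank fits of this kind were studied by Maronna and Yohai (2008). Define
$$D_q=\max(n,m)\{\min(n,m)-q\},\qquad \ell_q=\log\frac{eN}{D_q},\qquad \Delta_q=\frac{D_q}{40\,\ell_q}.$$
We call $q\ge0$ *admissible* if $q\le\max(n,m)/2$ and $D_q\ge C_0d$, where $C_0$ is a large constant. In that case $D_q$ is within a factor of two of the residual degrees of freedom $(n-q)(m-q)$. The clipped objective is
$$F_{q,h}(R)=\min\left[2,\ \max\left\{1,\sqrt{Q_{q,h}(R)/\Delta_q}\right\}\right],\qquad f_{q,h}(b)=F_{q,h}(\tilde Y-\tilde Xb).$$

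For suitable $q$ and $h$, the function $f_{q,h}$ is close to 1 at $\beta$ and close to 2 far from $\beta$. It is also nearly symmetric about $\beta$. We use this symmetry instead of minimizing. A second approximate centre would make $f_{q,h}$ nearly periodic along a line, which is impossible unless the two centres are very close. Huber (1968) compared likelihoods on the two sides of a candidate value, and Schuster and Narvarte (1973) estimated the centre of a distribution by minimizing asymmetry. Here these ideas are applied to an objective function.

### 2.2 Algorithm

Step 1. Form $f_{q,h}$ for every admissible $q$ and every $h=2^i$ with $i$ an integer and $|i|\le2N$.

Step 2. For $b,x\in\mathbb R^p$, let $j(b,x)$ be the number of nonzero entries of $x$ outside the support of $b$. With a large constant $C_1$, compute the asymmetry
$$T(b)=\max_{q,h}\ \sup_{x:\ j(b,x)\le s}\Delta_q\left\{|f_{q,h}(b+x)-f_{q,h}(b-x)|-C_1\sqrt{d_{j(b,x)}/D_q}\right\}_+ .\tag{3}$$

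Step 3. Among vectors with at most $s$ nonzero entries, take $\hat\beta$ such that $T(\hat\beta)\le\inf_bT(b)+1$.

### 2.3 Selection of tuning parameters

Neither $q$ nor $h$ has to be selected. The true $\beta$ is an approximate centre for all of them at once, so $\hat\beta$ inherits the accuracy of the best pair. The number $k$ is not used. The only inputs are $s$, the constant $K$, and a unit of measurement that need only be correct to within a factor of $2^N$.

## 3 Theoretical properties

We use the following conditions.

C1. The error matrix is fixed, or is random and independent of $X$. For each unit vector $\delta$ with at most $2s$ nonzero entries, the matrix $G=X\delta$, viewed as a vector in $\mathbb R^N$, has three properties:

- (a) $G$ and $-G$ have the same law.
- (b) $P\{|g(G)-\mathbb Eg(G)|>t\}\le2e^{-t^2/(2K^2)}$ for every 1-Lipschitz function $g$.
- (c) Every orthogonal projection of $G$ of dimension $l$ has a density bounded by $K^l$.

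C2. The rank $q$ is admissible, $k\ell_q+d\le c_0D_q$ for a small constant $c_0$, and $\sigma\in[2^{-N},2^N]$. For some matrix $M$ of rank at most $q$ and some set $J$ of at most $\Delta_q/2$ cells,
$$\sum_{(i,j)\notin J}(e_{ij}-M_{ij})^2\le\sigma^2D_q .$$

C3. The $x_{ij}$ are independent $N(0,I_p)$ vectors and $p\ge\max(N,s^2)$.

**Remark.** Condition C1 holds for a centred Gaussian array whose covariance has eigenvalues in $[K^{-2},K^2]$. The covariates may therefore be correlated with each other and over time in an unknown way. For independent, identically distributed subjects, part (a) can be enforced by differencing pairs of subjects. Part (c) excludes time-invariant covariates.

Condition C2 defines the noise level that remains after $q$ factors are removed. The set $J$ absorbs heavy tails and outliers that do not depend on the covariates, and these cause no bias. Condition C3 is used only for the minimax statements. It makes $d$ of the same order as $s\log(p/s)$.

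**Theorem 1.** *Assume C1 and fix $E$. With probability at least $1-1/N$, the following statements hold for every contamination and every pair $(q,\sigma)$ that satisfies C2.*

*(1) The estimator satisfies*
$$\|\hat\beta-\beta\|\le C\sigma\left(\frac{k\ell_q}{D_q}+\sqrt{\frac d{D_q}}\right).\tag{4}$$

*(2) If $|S|=s$ and $\min_{j\in S}|\beta_j|>C\sigma\big(k\ell_q/D_q+\sqrt{d_1/D_q}\big)$, then $\hat\beta$ has support $S$, and (4) holds with $s\log N$ in place of $d$.*

For random errors $e_i=(e_{i1},\dots,e_{im})^{\rm T}$, let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $\Sigma=n^{-1}\sum_i\mathbb Ee_ie_i^{\rm T}$. Take $M$ to be the projection of the rows of $E$ on the $q$ leading eigenvectors. By Markov's inequality, the last display in C2 holds with probability at least $0.95$ for
$$\sigma^2=\frac{20n}{D_q}\sum_{j\le m-q}\lambda_j.\tag{5}$$

For a class $\mathcal C$ of error laws, define the minimax error $\mathcal R(\mathcal C)$ as the infimum of those $t$ for which some estimator has $P(\|\hat\beta-\beta\|>t)\le0.1$. This is required for all $s$-sparse $\beta$, all laws in $\mathcal C$ and all adversaries. Every upper bound below is attained by the estimator of Section 2, provided that the relevant $\sigma$ in (5) lies in the range in C2. The unit of measurement can always be chosen so that it does.

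**Theorem 2.** *Assume C3 and $n\ge2m$. Let $\mathcal C_{r,\sigma}$ contain all error laws with $\lambda_r\le\sigma^2$, and put $\ell=\log(em/r)$. If $r\ge\ell^4$ and $k\ell+d\le c_0nr$, then*
$$\mathcal R(\mathcal C_{r,\sigma})\asymp\sigma\left(\frac{\epsilon m}{r}\log\frac{em}r+\sqrt{\frac d{nr}}\right).\tag{6}$$
*The lower bound already holds for Gaussian errors with a known covariance. Under the same conditions, no procedure finds $S$ with probability $0.9$ for all $\beta$ with $s$ nonzero coefficients of size at least*
$$c\sigma\left\{\epsilon m\ell/r+\sqrt{\log p/(nr)}\right\}.$$
*If $k\ge nr$, then $\mathcal R(\mathcal C_{r,\sigma})=\infty$.*

Thus one estimator is rate optimal over all these classes at once, and not knowing the covariance costs only a constant factor. The signal condition in Theorem 1 is also optimal when $s\log N\le\log p$ or when the contamination term dominates.

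We next consider a whole spectrum. For $0<\lambda_1\le\dots\le\lambda_m$, let $\mathcal C_\lambda$ contain all error laws whose ordered eigenvalues are at most these numbers. Put $\ell_*=\log\{e\min(m,1/\epsilon)\}$ and
$$\phi(u)=\min_{u<r\le m}\sqrt{\lambda_r}\left(\frac{\epsilon m}r+\sqrt{\frac d{nr}}\right),$$
where an empty minimum is infinite.

**Theorem 3.** *Assume C3.*

*(1) If $n\ge2m$, then*
$$\frac c{\ell_*}\,\phi(\epsilon m/2)\le\mathcal R(\mathcal C_\lambda)\le C\ell_*\,\phi(C\epsilon m\ell_*+Cd/n).$$

*(2) Let $\Sigma$ be any known covariance matrix with these eigenvalues, and put $\nu^2=m/\sum_{j>\epsilon m/4}\lambda_j^{-1}$. For independent $N(0,\Sigma)$ errors and any $n$ and $m$,*
$$\mathcal R\ge c\,\nu\left(\epsilon+\sqrt{d/N}\right)\ge c'\sqrt{\epsilon/\ell_*}\ \phi(\epsilon m/4).$$

Without outliers, the noise variance for generalized least squares is the harmonic mean of the eigenvalues. Part (2) shows that outliers delete the smallest eigenvalues from this mean, whatever the eigenvectors are. Part (1) shows that the remaining eigenvalues can still be used.

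The answer changes for long clusters. Put $\tau(u)^2=m^{-1}\sum_{j\le m-u}\lambda_j$.

**Theorem 4.** *Assume C3, $m\ge n$, $\epsilon\le c$ and $d\le cN$. Then*
$$c\,\tau(Cn)\left(\epsilon+\sqrt{d/N}\right)\le\mathcal R(\mathcal C_\lambda)\le C\,\tau(\lfloor n/2\rfloor)\left(\epsilon+\sqrt{d/N}\right).$$

When the correlation is unstructured and $m$ is much larger than $n$, about $n$ leading eigenvalues can be removed. The rest enter through their arithmetic mean.

## 4 Examples

### 4.1 Exchangeable and AR(1) correlation

Let the errors be Gaussian with unit variances and correlation parameter $\alpha\in[0,1)$. Assume C3, $n\ge2m\ge4$, $\epsilon\le c$ and $d\le cN$.

In both models $\lambda_1\ge(1-\alpha)/2$. Also, the $\lfloor m/2\rfloor$ orthonormal contrasts between disjoint adjacent visits have variance $1-\alpha$. Theorem 1, equation (5) and Theorem 3(2) therefore give
$$\mathcal R\asymp\sqrt{1-\alpha}\left(\epsilon+\sqrt{d/N}\right).$$
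The correlation reduces the bias by the same factor as the standard error. This remains true when $\epsilon m$ is large and every subject is contaminated.

### 4.2 Polynomial spectra

Let $\lambda_j=(j/m)^{2a}$ with $a>1$. Suppose that $n\ge2m$, $1/m\le\epsilon\le c$ and $d\le\epsilon N$. Theorem 3(1) gives $\mathcal R(\mathcal C_\lambda)=\epsilon^a$ up to powers of $\log(1/\epsilon)$. The cost of contamination is then of smaller order than $\epsilon$.

### 4.3 Comparison with robust GEE

Take one standard normal covariate and errors $e_{ij}=Z_{ij}+B_{ij}O_{ij}$. Here $Z_i$ is Gaussian with unit variances and any correlation, $B_{ij}$ is Bernoulli$(\pi)$, and $O_{ij}$ is $N(10,1)$, all independently. This is the response contamination used in the simulations of Fu, Li and Wang (2020). Consider the equation
$$\sum_iH(X_i)^{\rm T}\{\psi(Y_i-X_ib)-a\}=0,$$
where $\psi$ and $\psi'$ are bounded, $\psi$ acts on each coordinate, and $a$ is a centring vector. The function $H$ can include any working correlation and any leverage weights.

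Let $\Gamma$ be the covariance of $\psi(e_i)$. By the Cauchy–Schwarz inequality, the sandwich variance is at least $\lambda_{\min}(\Gamma)/\{N(\mathbb E\psi')^2\}$. Put $v=\mathbb E\{\psi(Z+O)-\psi(Z)\}^2$. Conditioning on all the $Z_{ij}$ and $O_{ij}$ gives $\lambda_{\min}(\Gamma)\ge\pi(1-\pi)v$. Gaussian integration by parts gives
$$\mathbb E\psi'(e_{ij})=\mathbb E\big[\{\psi(Z+O)-\psi(Z)\}\{O-10-(1-\pi)Z\}\big],$$
so $(\mathbb E\psi')^2\le2v$. The sandwich variance is therefore at least $\pi(1-\pi)/(2N)$, however strong the correlation is.

Now let the correlation be exchangeable and let $\pi$ be a small constant. The outliers fit into the set $J$ in C2, and Theorem 1 with $q=1$ and $k=0$ gives a squared error of order $(1-\alpha)\log N/N$. This is smaller by an unbounded factor as $(1-\alpha)\log N\to0$.

## 5 Conclusions

This article shows that the gain from within-subject correlation is compatible with robustness to corrupted visits, and it quantifies the part of the gain that is lost. The answer is governed by the eigenvalues of the error covariance. One estimator attains it without a working correlation matrix, with diverging cluster size and with exponentially many covariates.

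Several questions remain. We do not know whether these rates can be attained in polynomial time. For a general spectrum, the bounds differ by logarithmic factors and in the index at which the spectrum is cut, and they need not match when $m$ is comparable to $n$. We have not obtained a limiting distribution. Unbalanced designs, discrete covariates and nonlinear links are not covered.

## Appendix

### A.1 A rigidity lemma

The next lemma is a quantitative form of the fact that a generic matrix cannot be given low rank by changing few entries (Valiant, 1977). We use Warren's (1968) bound in the form given by Goldberg and Jerrum (1995): $L\ge P$ polynomials of degree at most two in $P$ real variables have at most $(16eL/P)^P$ sign patterns in $\{-1,0,1\}^L$.

**Lemma 1.** *Let $G$ satisfy C1(a)–(c), let $E$ be fixed and let $q$ be admissible. Write $D=D_q$ and $\Delta=\Delta_q$. There is $\kappa\in(0,1)$, depending only on $K$, such that with probability at least $1-5e^{-\kappa^2D}$,*
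$$\|G+aE+M+A\|_F\ge\kappa\sqrt D$$
*for all real $a$, all $M$ of rank at most $q$, and all $A$ with at most $4\Delta$ nonzero entries.*

*Proof.* After transposing if necessary, assume $n\ge m$. Put $r=m-q$, so that $D=nr$ and $qr\le D/2$. Let $1/\kappa$ be a large integer. The constants in this proof do not depend on $\kappa$.

*Removing $M$.* Take a $1/2$-net, in operator norm, of the $m\times r$ matrices with orthonormal columns. It has at most $5^{mr}\le5^D$ members. Complete each member $V_0$ to an orthogonal matrix $(V_0,V_1)$, and put $V(B)=V_0+V_1B$ for $B\in\mathbb R^{q\times r}$.

Given $M$, choose $U$ with $r$ orthonormal columns and $MU=0$. Choose $V_0$ within $1/2$ of $U$. Then $U(V_0^{\rm T}U)^{-1}=V(B)$ with $\|B\|_{op}\le1$, and $MV(B)=0$. Hence, if the conclusion fails, there are $V_0$, $a$, $A$ and $B$ with $\|B\|_{op}\le1$ and
$$\|(G+aE+A)V(B)\|_F\le2\kappa\sqrt D.\tag{A1}$$

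*Two norm bounds.* For $\gamma\in\{\kappa,1\}$, let $\Gamma_\gamma$ be the supremum of $\|GW\|_F$ over $m\times r$ matrices with $\|W\|_{op}\le2$ and $\|W\|_F\le2\gamma\sqrt r$. It is a 2-Lipschitz function of $G$. By C1(a), C1(b) and the usual net argument, $\mathbb E\|G\|_{op}\le C\sqrt n$, so $\mathbb E\Gamma_\gamma\le C\gamma\sqrt D$.

Thus $\Gamma_\gamma\le C\gamma\sqrt D$ for both values of $\gamma$, with probability at least $1-4e^{-\kappa^2D}$. On this event, (A1) implies that the point
$$\Phi(a,A,B)=\big(\sqrt nB,\ (aE+A)V(B)\big)$$
has norm at most $C\sqrt D$.

*Counting.* Fix $V_0$ and a set of $\lfloor4\Delta\rfloor$ cells that contains the support of $A$. The number of such sets is at most $\{eN/(4\Delta)\}^{4\Delta}\le e^D$. The map $\Phi$ is a polynomial of degree at most two in $P\le qr+4\Delta+1\le3D/4$ variables. It takes values in a space of dimension between $D$ and $2D$.

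The ball of radius $C\sqrt D$ meets at most $C^D$ unit lattice cubes. Divide each of them into cubes of side $\kappa$. Within one unit cube, the small cube containing $\Phi$ is determined by the signs of at most $4D/\kappa$ polynomials. By Warren's bound and $(D/P)^P\le e^D$, the image of $\Phi$ meets at most $C^D\kappa^{-3D/4}$ small cubes in total.

For each small cube that is reached by a triple with $\|B\|_{op}\le1$, choose one such triple $(a_0,A_0,B_0)$. These choices do not depend on $G$.

*Conclusion.* A triple satisfying (A1) shares its small cube with a chosen triple. The two values of $\Phi$ differ by at most $\kappa\sqrt{2D}$. In particular, $\|B-B_0\|_F\le2\kappa\sqrt r$, and also $\|B-B_0\|_{op}\le2$. The bound on $\Gamma_\kappa$ now gives
$$\|GV(B_0)+(a_0E+A_0)V(B_0)\|_F\le C\kappa\sqrt D.$$
Since $V(B_0)^{\rm T}V(B_0)\succeq I$, condition C1(c) bounds the density of $GV(B_0)$ by $K^D$. The last event therefore has probability at most $(C\kappa)^D$. Summing over all choices gives $(C\kappa^{1/4})^D$, which is at most $e^{-D}$ for small $\kappa$. ∎

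### A.2 Proof of Theorem 1

We omit the subscripts $q$ and $h$ when no confusion can arise. The loss satisfies $\min(z^2,1)\le\varrho(z)\le\min(3z^2,1)$, and $\sqrt\varrho$ is 3-Lipschitz. It follows that
$$|F(R)-F(R')|\le\frac k{2\Delta}\quad\text{if $R$ and $R'$ differ in at most $k$ cells},\tag{A2}$$
$$|F(R)-F(R')|\le\frac{3\|R-R'\|_F}{h\sqrt\Delta}\quad\text{for all $R$ and $R'$}.\tag{A3}$$

Say that $\delta$ has *type* $j$ if it has $j\le s$ nonzero entries outside $S$. All vectors $\delta$ below have some type. On each set of $|S|+j$ coordinates containing $S$, take $1/N$-nets of the unit sphere and the unit ball. For type $j$, these nets have at most $e^{Cd_j}$ points in total.

*The objective far from $\beta$.* By C1(b) and a union bound over the sphere nets,
$$\|X\delta\|_F\le C\sqrt N\|\delta\|\quad\text{for all }\delta.\tag{A4}$$
Apply Lemma 1 to $X\delta$ for every point of the sphere nets and every admissible $q$. Since $D_q\ge C_0d$, all these events and (A4) hold together with probability at least $1-1/(2N)$. By (A4), the conclusion of Lemma 1 extends to all unit vectors $\delta$, with $\kappa/2$ in place of $\kappa$.

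Suppose that $Q(E+X\delta)<4\Delta$, and take a matrix $M$ for which the sum in (2) is below $4\Delta$. Fewer than $4\Delta$ of its residuals exceed $h$ in absolute value. The others have a sum of squares below $4\Delta h^2$. Dividing by $\|\delta\|$ and using the lemma with $a=1/\|\delta\|$ gives $\|\delta\|\kappa\sqrt D/2<2h\sqrt\Delta$. Hence
$$F(E+X\delta)=2\quad\text{whenever}\quad\|\delta\|\ge u:=\frac{4h}{\kappa}\sqrt{\frac\Delta D}.\tag{A5}$$

*Symmetry about $\beta$.* Let $0<\|\delta\|\le u$. By (A3), both $F(E+X\delta)$ and $F(E-X\delta)$ are Lipschitz functions of $X\delta/\|\delta\|$ with constant $12/(\kappa\sqrt D)$. By C1(a), they have the same mean.

Apply C1(b) at every point of the ball nets scaled by $u$, for all $j$, $q$ and $h$. There are at most $CN^3$ triples $(j,q,h)$, and $d_j\ge\log N$, so the failure probability can be made smaller than $1/(2N)$. Passing from the net to the ball costs at most $C/\sqrt{ND}$, by (A3) and (A4). Outside the ball we use (A5). For a large enough $C_1$, we obtain
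$$|F(E+X\delta)-F(E-X\delta)|\le C_1\sqrt{d_j/D}\quad\text{for all $\delta$ of type $j$}.$$

The matrices $\tilde Y-\tilde X(\beta+\delta)$ and $E-X\delta$ differ in at most $k$ cells, even when covariates are corrupted. Therefore (A2) gives $T(\beta)\le k$, and so $T(\hat\beta)\le k+1$.

*Reflection.* Fix $(q,\sigma)$ as in C2. Choose $h$ in the grid such that $6\sigma^2D/\Delta\le h^2<24\sigma^2D/\Delta$. Then
$$Q(E)\le\Delta/2+3\sigma^2D/h^2\le\Delta,$$
so $F(E)=1$. Also $u\le C\sigma$.

Let $v=\hat\beta-\beta$, which we may assume is nonzero, and let $\hat S$ be the support of $\hat\beta$. Put
$$j=\max(|\hat S\setminus S|,|S\setminus\hat S|),\qquad \eta=\frac{k+1}\Delta+C_1\sqrt{\frac{d_j}D},\qquad g(t)=f(\beta+tv).$$
Since $\ell_q\le2\log N\le2d_j\le2D$, we have $\eta\le C(k\ell_q/D+\sqrt{d_j/D})$. This is at most $1/6$ if $c_0$ is small.

The bounds on $T(\beta)$ and $T(\hat\beta)$ give, for every real $t$,
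$$|g(t)-g(-t)|\le\eta,\qquad|g(1+t)-g(1-t)|\le\eta .$$
Consequently $|g(t+2)-g(t)|\le2\eta$. Let $L=\lceil u/(2\|v\|)\rceil$. By (A2) and (A5), $g(0)\le1+\eta/2$ and $g(2L)\ge2-\eta/2$. Therefore
$$1-\eta\le2L\eta\le\left(\frac u{\|v\|}+2\right)\eta,$$
and so
$$\|v\|\le2u\eta\le C\sigma\left(\frac{k\ell_q}D+\sqrt{\frac{d_j}D}\right).\tag{A6}$$
Part (1) follows because $d_j\le d$.

In part (2), $|\hat S|\le|S|$, so $j=|S\setminus\hat S|$ and $\|v\|\ge\sqrt j\min_{l\in S}|\beta_l|$. If $j\ge1$, then $d_j\le jd_1$, and (A6) contradicts the signal condition. Hence $j=0$, which gives $\hat S=S$ and the improved rate. ∎

### A.3 Two lower bounds

Let the $e_i$ be independent $N(0,\Sigma)$ vectors. Call a function on $\mathbb R^m$ *Hamming-Lipschitz* if changing one coordinate changes its value by at most one. Define the seminorm
$$\omega(\xi)=\sup_f\mathbb E\{f(e)\,\xi^{\rm T}\Sigma^{-1}e\},$$
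where the supremum is over such functions. The variable $(\Sigma^{-1}e)_j$ is centred, has variance $(\Sigma^{-1})_{jj}$, and is independent of the coordinates of $e$ other than $e_j$. Hence
$$\omega(\xi)\le\sum_j|\xi_j|\sqrt{(\Sigma^{-1})_{jj}}.\tag{A7}$$

We use the standard sparse packing (Raskutti, Wainwright and Yu, 2011). Under C3, there is a $ct$-separated set of $s$-sparse vectors of norm at most $t$ whose log-cardinality is at least $cd$. Suppose that the Kullback–Leibler divergences between the corresponding laws are at most a small multiple of $d$. Then, by Fano's inequality, every estimator errs by at least $ct/2$ with probability at least $1/4$ under the uniform prior.

**Lemma 2.** *Assume C3 and let $\xi\sim N(0,I_m)$. For each of*
$$t=\frac{ck}{n\,\mathbb E\omega(\xi)}\qquad\text{and}\qquad t=c\sqrt{\frac d{n\operatorname{tr}\Sigma^{-1}}},$$
*there are a finite prior on $\beta$ and an adversary under which every estimator errs by at least $t$ with probability at least $1/4$.*

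*Proof.* Without contamination, the divergence between $\beta$ and $\beta'$ is $n\|\beta-\beta'\|^2\operatorname{tr}\Sigma^{-1}/2$. This proves the second claim.

For the first, we use Hamming transport, as in Liu et al. (2021). Let $P_w$ be the law of one subject's data when $\beta=(w,0,\dots,0)^{\rm T}$, and let $\xi$ be that subject's first covariate. If $f$ changes by at most one when a single visit is altered, then
$$|P_tf-P_0f|=\left|\int_0^t\mathbb E\{f(X_i,e_i+w\xi)\,\xi^{\rm T}\Sigma^{-1}e_i\}\,dw\right|\le t\,\mathbb E\omega(\xi).$$
Take $t=k/\{4n\mathbb E\omega(\xi)\}$. The Kantorovich–Rubinstein theorem for a lower semicontinuous metric (Villani, 2003, Theorem 1.14) gives a coupling of the two samples in which the expected number of differing visits is at most $k/4$.

Under $P_t$, the adversary substitutes the coupled sample whenever at most $k$ visits differ. The observed law is then within total variation $1/4$ of $P_0^{\otimes n}$. Thus the error is at least $t/2$ with probability at least $3/8$. ∎

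### A.4 Proof of Theorem 2

The upper bound follows from Theorem 1 and (5) with $q=m-r$. For the lower bounds, take $\sigma=1$.

First let $\Sigma=\operatorname{diag}(I_r,\gamma^2I_{m-r})$ with $\gamma$ large. Lemma 2 gives the term $\sqrt{d/(nr)}$. If $k\ge nr$, the adversary can erase the first $r$ visits of every subject, and letting $\gamma\to\infty$ shows that $\mathcal R=\infty$.

For the contamination term, put $L=\min(\ell,r^{1/4})/4$. By Lemma 2, it suffices to find $\Sigma$ with $\lambda_r\le1$ and $\mathbb E\omega(\xi)\le Cr/L$. If $L$ is below a large absolute constant, the diagonal matrix above works by (A7). Otherwise, put $m'=m-r$ and $\theta^2=L/r$. Then $m'\ge re^{2L}$.

*An approximate representation of linear functions.* For $w_1,\dots,w_{m'},\mu,z\in\mathbb R^r$, define
$$U(\mu,z)=\frac{e^{-L}}{\theta^2m'}\sum_j\sinh(\theta\mu^{\rm T}w_j)\sinh(\theta z^{\rm T}w_j),$$
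$$V(\mu)=\frac{e^{-L}}{\theta^2m'}\sum_j|\sinh(\theta\mu^{\rm T}w_j)|\,e^{\theta^2\|w_j\|^2/2}.$$
We claim that nonzero $w_j$ can be chosen so that, for independent standard normal $\mu$ and $z$,
$$\mathbb EV(\mu)+\sqrt r\,\big[\mathbb E\{U(\mu,z)-\mu^{\rm T}z\}^2\big]^{1/2}\le Cr/L.\tag{A8}$$

Draw the $w_j$ independently from $N(0,I_r)$. Since $r\theta^4\le1$ and $\theta$ is small, $\mathbb Ee^{a\theta^2\|w_j\|^2}\le Ce^{aL}$ for $0\le a\le4$. Using $|\sinh|\le\cosh$ gives $\mathbb EV\le C\theta^{-2}=Cr/L$.

The conditional variance of $U$ given $(\mu,z)$ has mean at most
$$\frac{e^{-2L}}{\theta^4m'}\,\mathbb Ee^{4\theta^2\|w_1\|^2}\le\frac{Cr^2e^{2L}}{L^2m'}\le\frac{Cr}{L^2}.$$
The conditional mean of $U$ is $\theta^{-2}e^{y_1}\sinh y_2$, where
$$y_1=\theta^2(\|\mu\|^2+\|z\|^2-2r)/2,\qquad y_2=\theta^2\mu^{\rm T}z .$$
It differs from $\mu^{\rm T}z$ by at most $|\mu^{\rm T}z|(e^{|y_1|+|y_2|}-1)$. Both $y_1$ and $y_2$ have sub-exponential norm at most $CL/\sqrt r$, which is small. By Hölder's inequality, the difference has $L^2$ norm at most $CL$, and $L\le\sqrt r/L$. Averaging over the $w_j$ proves the claim. Fix $W=(w_1,\dots,w_{m'})$ satisfying (A8).

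*The covariance.* Let $e=(e',\,z-\eta We')$, where $e'\sim N(0,\gamma^2I_{m'})$ and $z\sim N(0,I_r)$ are independent. We will take $\eta$ small and then $\gamma$ large. The precision matrix is
$$\Sigma^{-1}=\gamma^{-2}\operatorname{diag}(I_{m'},0)+(\eta W,I_r)^{\rm T}(\eta W,I_r).$$
It has $r$ eigenvalues that are at least one, so $\lambda_r\le1$. By (A7), the contribution of the first $m'$ coordinates of $\xi$ to $\mathbb E\omega(\xi)$ can be made arbitrarily small. For $\xi=(0,\mu)$, we have $\xi^{\rm T}\Sigma^{-1}e=\mu^{\rm T}z$.

Let $f$ be Hamming-Lipschitz, and put $\bar f(z)=\mathbb E_{e'}f(e',z-\eta We')$. Then $\bar f$ is Hamming-Lipschitz on $\mathbb R^r$, so its variance is at most $r$ by the Efron–Stein inequality. Moreover,
$$|\bar f(z+aw_j)-\bar f(z)|\le1+\frac{m|a|}{\eta\gamma}.\tag{A9}$$
To see this, subtract $a/\eta$ from the $j$th coordinate of the first argument of $f$ in $\bar f(z+aw_j)$. This costs at most one. The result is $\bar f(z)$ computed under a shifted law of $e'$. The shift has total variation at most $|a|/(\eta\gamma)$, and the oscillation of $f$ is at most $m$.

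Reflection of $z$ in the hyperplane orthogonal to $w_j$ preserves the law of $z$ and changes the sign of $\sinh(\theta z^{\rm T}w_j)$. Hence (A9) gives
$$|\mathbb E\bar f(z)\sinh(\theta z^{\rm T}w_j)|\le e^{\theta^2\|w_j\|^2/2}$$
for all $j$ and all $f$, once $\gamma$ is large. Write $\mu^{\rm T}z=U+(\mu^{\rm T}z-U)$. The second part is odd in $z$ and so has mean zero. Therefore
$$\omega\{(0,\mu)\}\le V(\mu)+\sqrt r\,\big[\mathbb E_z\{U(\mu,z)-\mu^{\rm T}z\}^2\big]^{1/2}.$$
By (A8), $\mathbb E\omega(\xi)\le Cr/L$. Since $r\ge\ell^4$ gives $L=\ell/4$, this proves (6).

*Selection.* Fix $s-1$ coefficients and place the last one, of size $t$, in one of the other $p-s+1$ positions. For $t=c\sqrt{\log p/(nr)}$, apply Fano's inequality with the diagonal covariance. For $t=ck\ell/(nr)$, use the coupling in Lemma 2. It brings the observed laws for two different positions within total variation $1/4$ of one common law, so a selection error has probability at least $1/4$. ∎

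### A.5 Proof of Theorem 3

*Part (1).* If $r>C\epsilon m\ell_*+Cd/n$, then $\log(em/r)\le\ell_*$, and $q=m-r$ satisfies the size conditions in C2. The upper bound follows from Theorem 1 and (5).

For the lower bound, let $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$, $\phi=\phi(\epsilon m/2)$ and $j_0=\epsilon^2m^2n/d$. For $j>\epsilon m/2$, the definition of $\phi$ gives
$$\lambda_j^{-1/2}\le\frac{2\epsilon m}{j\phi}\quad(j\le j_0),\qquad\lambda_j^{-1}\le\frac{4d}{nj\phi^2}\quad(j>j_0).$$
Also $\sum_{\epsilon m/2<j\le m}1/j\le C\ell_*$. Use the sparse packing with radius $t=c\phi/\ell_*$.

The adversary erases the visits $j\le\epsilon m/2$, which uses at most half of its budget. For $\epsilon m/2<j\le j_0$, it couples $y_{ij}$ maximally, given the covariates, with an $N(0,\lambda_j)$ variable, and reports that variable. The expected number of these changes is at most $nt\sum\lambda_j^{-1/2}\le k/20$. Thus the budget suffices with probability at least $0.9$.

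If the budget is ignored, only the remaining visits carry information, and their divergences are at most $Ct^2d\ell_*/\phi^2$. Fano's inequality gives an error of order $t$ with probability at least $1/4$. With the budget enforced, this probability is at least $1/4-1/10$, which exceeds $0.1$.

*Part (2).* Put $l=\lfloor\epsilon m/4\rfloor$ and write $\Sigma^{-1}=H^{\rm T}H$. Guruswami and Sinop (2012) proved that, for $l'\ge l\ge1$, every matrix has $l'$ columns whose span approximates it, in squared Frobenius norm, within a factor $(l'+1)/(l'-l+1)$ of its best rank-$l$ approximation.

Take $l'=2l$, and let $I$ index these columns of $H$. If $l=0$, take $I$ empty. Let $\Sigma'$ be the covariance of the visits outside $I$, and let $P_I$ project on the span of the chosen columns. By the Schur complement formula,
$$\operatorname{tr}\Sigma'^{-1}=\|H-P_IH\|_F^2\le2\sum_{j>l}\lambda_j^{-1}=2m/\nu^2 .$$

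The adversary erases the visits in $I$ with at most half of its budget. For the remaining visits, (A7) gives $\mathbb E\omega(\xi)\le(m\operatorname{tr}\Sigma'^{-1})^{1/2}\le\sqrt2m/\nu$. Lemma 2 proves the first inequality.

For the second, let $r>\epsilon m/4$ minimize $\lambda_r/r$. Then $\nu^2\ge cm\lambda_r/(r\ell_*)$. Substituting this bound and using $r/m>\epsilon/4$ gives the claim. ∎

### A.6 Proof of Theorem 4

For the upper bound, take $q=\lfloor n/2\rfloor$. Then $D_q\ge N/2$ and $\ell_q\le2$, and Theorem 1 applies with (5).

For the lower bound, let $l$ be a large integer multiple of $n$. We may assume $m>l$, since otherwise $\tau(l)=0$. Put $\Lambda=\operatorname{diag}(\lambda_j)$. Let $Z$ and $W$ be independent standard Gaussian matrices of sizes $n\times m$ and $m\times m$, and set
$$E=Z\Lambda^{1/2}W^{\rm T}/(3\sqrt m).$$
Given $W$, the rows of $E$ are independent $N\{0,W\Lambda W^{\rm T}/(9m)\}$ vectors. This law belongs to $\mathcal C_\lambda$ when $\|W\|_{op}\le3\sqrt m$, which has probability at least $0.99$.

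Given $Z$, the columns of $E$ are independent $N\{0,Z\Lambda Z^{\rm T}/(9m)\}$ vectors. We bound the smallest eigenvalue by a truncation similar to that of Bartlett et al. (2020). Let $a=\lambda_{m-l+1}$ and $\Lambda'=\operatorname{diag}\{\min(\lambda_j,a)\}$. Then $\operatorname{tr}\Lambda'\ge\max\{la,m\tau(l)^2\}$. Gordon's (1985) inequality and Gaussian concentration give, with probability at least $0.99$,
$$\lambda_{\min}(Z\Lambda Z^{\rm T})^{1/2}\ge\sqrt{\operatorname{tr}\Lambda'}-C\sqrt{na}\ge\tfrac12\sqrt m\,\tau(l).$$

On this event, and given $Z$, we can write $E=E_0+E_1$. Here $E_0$ has independent $N\{0,\tau(l)^2/36\}$ entries and $E_1$ is independent of $E_0$. Reveal $Z$ and $E_1$ to the estimator, and apply Lemma 2 to $E_0$. The adversary can carry out the required strategy by drawing the latent variables from their conditional law.

By (A7), the error is at least $c\tau(l)(\epsilon+\sqrt{d/N})$ with probability at least $0.99/4$. After discarding the draws of $W$ that leave the class, this probability still exceeds $0.1$. Hence some law in $\mathcal C_\lambda$ gives the same bound. ∎
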